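# Event-Triggered Realization of Metric Differentially Private Mechanisms for Linear Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** A differentially private event-triggered sampler loses privacy in proportion to the number of samples it releases. This paper asks for a converse: can every real-time private mechanism be run with a number of transmissions proportional to its privacy loss? We consider a linear Gaussian signal over $T$ periods and mechanisms whose loss is at most $\lambda\rho$, for every $\rho>0$, when each sample changes by at most $\rho$. A sensor must reproduce the output distribution at a remote publisher, exactly and without delay, using shared randomness and packets of unrestricted size on a trusted link. For $1\le\lambda\le T$ we determine the expected number of packets that the worst mechanism requires. For a stable system it is of order $\lambda$, whatever the horizon. For spectral radius one it is of order $\lambda^{2/(2m+1)}T^{(2m-1)/(2m+1)}$, where $m$ is the size of the largest Jordan block on the unit circle. For spectral radius $r>1$ it is asymptotic to $T\log r/\log(T/\lambda)$ as $T/\lambda\to\infty$. The horizon-free bound fails for the Gaussian mechanism and for privacy at a single $\rho$. The link must be trusted in general: for each $\Lambda\ge1$, some mechanism with $\lambda=2$ needs order $T/\Lambda$ packets if the event times may leak at most $\Lambda\rho$.

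**Keywords:** Differential privacy, Event-triggered sampling, Channel simulation, Networked estimation, Fundamental limits.

## 1. INTRODUCTION

A networked system that monitors personal data spends two resources, the privacy of its users and the use of its communication links. Differential privacy (Dwork et al., 2006) accounts for the first, and has been developed for signals by Le Ny and Pappas (2014), among others. Event-triggered sampling (Heemels et al., 2012) economizes on the second. Le Ny and Hirche (2019) connect the two. Using the sparse vector technique (Lyu et al., 2017), they design a sampler that examines the signal at every period, yet whose privacy loss is proportional to the number of samples released.

We ask whether this connection can be reversed, so that every private mechanism is an event-triggered sampler in disguise. A mechanism need not look like one. It may publish a data-dependent output at every period, and it may disclose an old sample gradually or after a long delay.

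The closest previous work compresses private mechanisms by channel simulation (Bassily and Smith, 2015; Feldman and Talwar, 2021; Liu et al., 2024), see also the survey of Li (2024). There the encoder sees its entire input before it speaks, so applying these methods period by period takes $T$ packets. Real-time operation is an actual obstacle: Section 4 gives mechanisms that leak a bounded amount of information and still need order $\sqrt T$ packets. In online learning, Asi et al. (2024) turn algorithms that seldom switch into private ones, which is again the direction from sparsity to privacy. We know of no earlier bound on the number of transmissions needed to run an arbitrary private mechanism in real time.

We work with Gaussian process noise and with privacy losses of the form $\lambda\rho$ for all perturbation sizes $\rho$, the form enjoyed by the sampler of Le Ny and Hirche. In this setting the converse holds exactly when the system is stable, and we find the worst-case number of packets for every system matrix (Theorem 9). Packets are counted on average under the signal model, but the output distribution is reproduced for every input. The published signal therefore keeps its full privacy guarantee. The traffic on the link may leak more, and we show that this is unavoidable in general. We make no claim of computational efficiency.

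Our sampler sends a plan of future outputs, as in packetized predictive control (Quevedo and Nešić, 2011), and revises it by maximal coupling, as in lazy online learning (Kalai and Vempala, 2005) and speculative decoding (Leviathan et al., 2023). The analysis uses the fact that a function which is Lipschitz for the supremum norm has bounded total influence, which Austin (2016) exploited for another purpose.

Section 2 formulates the problem. Section 3 constructs the sampler and counts its packets, and Section 4 gives matching lower bounds. Section 5 studies when the event times can be published.

*Notation.* We write $x_{s:t}$ for $(x_s,\dots,x_t)$, $x_{<k}$ for $x_{1:k-1}$, and $u_+=\max(u,0)$. The distribution $\mathrm{Lap}(\mu)$ has density $\frac\mu2e^{-\mu|t|}$. Total variation distance is denoted TV, and $\log$ is the natural logarithm. Constants in $O(\cdot)$ and $\asymp$ depend only on the matrices $A,W$ below.

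## 2. PROBLEM STATEMENT

The private signal $x=x_{1:T}$ takes values in $\mathbb R^n$ and follows the public model
$$x_k=Ax_{k-1}+w_k,\qquad x_0=0,\tag{1}$$
where the $w_k$ are independent $\mathcal N(0,W)$ vectors and $W\succ0$. Let $r$ be the spectral radius of $A$, and call the system stable if $r<1$. With $\Sigma_s=\sum_{i=0}^{s-1}A^iW(A^i)^\top$, define
$$c_i=\max_{\|v\|_\infty\le1}\|W^{1/2}(A^i)^\top v\|_2,\qquad \sigma(s)=\max_{\|v\|_\infty\le1}(v^\top\Sigma_sv)^{1/2}.$$
Thus $c_i$ measures the effect of one noise sample after $i$ periods, and $\sigma(s)$ is the $s$-step prediction error.

### 2.1 Differential Privacy

Let $\|x\|=\max_k\|x_k\|_1$. A *mechanism* is a probability kernel $P(\cdot|x)$ producing outputs $y=y_{1:T}$ in a standard Borel space. It is always assumed causal: the law of $y_{1:k}$ depends only on $x_{1:k}$.

**Definition 1.** A mechanism is *$\lambda$-private* if $P(S|x)\le e^{\lambda\|x-x'\|}P(S|x')$ for all inputs $x,x'$ and all measurable sets $S$.

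This is metric differential privacy (Chatzikokolakis et al., 2013). It says that the mechanism is $\lambda\rho$-differentially private for the adjacency relation $\|x-x'\|\le\rho$, for every $\rho>0$. The Laplace mechanism has this property. So does the sampler of Le Ny and Hirche (2019) stopped after a fixed number of samples, since its design does not involve $\rho$.

Let $Q=P(\cdot|0)$. The laws $P(\cdot|x)$ have densities $p(y|x)$ with respect to $Q$. These can be chosen so that $p(y|0)=1$ and $\log p(y|\cdot)$ is $\lambda$-Lipschitz for every $y$: fix versions at rational $x$, extend them by continuity outside a $Q$-null set, and put $p=1$ on that set. Marginal densities are obtained by integrating against the conditional laws of $Q$, and conditional densities are ratios of marginal ones. By causality and continuity, outside one null set, $p(y_{1:k}|x)$ depends only on $x_{1:k}$.

With $\nabla_j$ the gradient in $x_j$ and the expectation taken under (1), define the *influence* of period $j$ as
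$$\alpha_j=\mathbb E\int\|\nabla_jp(y|x)\|_\infty\,dQ(y).$$
The dual norm of $\|\cdot\|$ is $\sum_j\|\cdot\|_\infty$. Hence $\sum_j\|\nabla_jp\|_\infty\le\lambda p$ for almost every $x$, and
$$\sum_{j=1}^T\alpha_j\le\lambda.\tag{2}$$

### 2.2 Event-Triggered Realizations

**Definition 2.** A *realization* of a mechanism consists of a sensor and a publisher sharing a random seed independent of $x$. At period $k$ the sensor knows $x_{1:k}$, the seed and its own private randomness. It either stays idle ($\gamma_k=\bot$) or sends a packet ($\gamma_k=\top$). The publisher then outputs $y_k$, a function of the seed and of the packets received so far, with their times. For every $x$, the sequence $y$ must have law $P(\cdot|x)$.

Let $n_s$ be the number of packets sent. We want to determine
$$N^*(\lambda,T)=\sup_{\lambda\text{-private mechanisms}}\ \inf_{\text{realizations}}\ \mathbb E\,n_s,$$
with $x$ drawn from (1). A bound on $N^*$ applies to every performance criterion at once: whatever can be achieved with privacy $\lambda$ can be achieved with about $N^*$ transmissions.

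## 3. A SAMPLER FOR EVERY PRIVATE MECHANISM

The publisher stores a *plan*, which is a complete candidate output sequence, and reads its outputs from it. The sensor keeps a copy, tests it against each new measurement, and transmits only when the test fails.

### 3.1 Updating the Plan

For $0\le a\le T$, let
$$p_a(y)=\mathbb E[\,p(y|x)\mid x_{1:a}\,].$$
This is defined for every $x_{1:a}$ by running (1) forward from $x_a$. By causality, $p_a(y_{1:k})=p(y_{1:k}|x)$ when $k\le a$.

For a system that is not stable, revising the whole future at each period can be too costly. We therefore let period $k$ revise only the outputs up to a horizon $h(k)$. A *schedule* is a function $h$ with $h(0)=T$ and $k\le h(k)\le T$ whose intervals are nested:
$$i<k\le h(i)\ \Longrightarrow\ h(k)\le h(i).\tag{3}$$
Let $a(k)=\max\{i<k:h(i)\ge k\}$ and $i_k(j)=\max\{i\le\min(k,j):h(i)\ge j\}$. The plan after period $k$ will have the density
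$$R_k(y)=\prod_{j=1}^Tp_{i_k(j)}(y_j|y_{<j}).$$
This density depends only on $x_{1:k}$. Since $i_k(j)=j$ for $j\le k$, we have $R_T=p(\cdot|x)$. Passing from $R_{k-1}$ to $R_k$ changes only the factors with $k\le j\le h(k)$. By (3), each of these changes its index from $a(k)$ to $k$. In particular, $R_{k-1}$ and $R_k$ have the same marginal on $y_{<k}$.

Both ends draw the first plan $Y\sim R_0$ from the seed. At period $k$:

1. The sensor stays idle with probability $\min\{1,R_k(Y)/R_{k-1}(Y)\}$.
2. Otherwise it keeps $Y_{<k}$, redraws $Y_{k:T}$ with density proportional to $\big(R_k(\cdot|Y_{<k})-R_{k-1}(\cdot|Y_{<k})\big)_+$, and sends the result.
3. The publisher outputs $Y_k$.

Step 1 is a stochastic threshold test. Equivalently, the sensor draws one standard exponential threshold $\tau$ per event and transmits when the accumulated drops $\big(\log R_{k-1}(Y)-\log R_k(Y)\big)_+$ exceed $\tau$.

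**Proposition 3.** This sampler is a realization, and $\mathbb P(\gamma_k=\top|x)=\mathrm{TV}(R_{k-1},R_k)$.

**Proof.** Fix $x$, suppose that $Y\sim R_{k-1}$, and condition on $Y_{<k}$. Step 1 retains the minimum of the two conditional densities and rejects with probability equal to their total variation distance. Step 2 restores the missing mass. The marginals on $y_{<k}$ agree, so the new plan has law $R_k$ and the rejection probability is as stated. Published entries are never changed, so the output is the final plan, with law $R_T$. □

### 3.2 Counting the Packets

We use the Gaussian inequality of Maurey and Pisier (Pisier, 1986, Theorem 2.2). If $g$ is a standard Gaussian vector and $f$ is locally Lipschitz and integrable, then
$$\mathbb E|f(g)-\mathbb Ef(g)|\le\sqrt{\pi/2}\ \mathbb E\|\nabla f(g)\|_2.\tag{4}$$

**Proposition 4.** Write $a=a(k)$ and $h=h(k)$. Then
$$\mathbb P(\gamma_k=\top)\le\sqrt{\pi/2}\ \sigma(h-a)\sum_{j=a+1}^h\alpha_j.\tag{5}$$
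If $a=k-1$, we also have
$$\mathbb P(\gamma_k=\top)\le\sqrt{\pi/8}\ \sum_{j=k}^hc_{j-k}\,\alpha_j.\tag{6}$$

**Proof.** The factors of $R_{k-1}$ and $R_k$ with $j>h$ coincide, so it suffices to compare the marginals on $y_{1:h}$. These are $p_k(y_{<k})\,p_a(y_{k:h}|y_{<k})$ and $p_k(y_{1:h})$. Let $D_k$ be the total variation distance between $p_a(y_{1:h})$ and $p_k(y_{1:h})$. The triangle inequality gives
$$\mathrm{TV}(R_{k-1},R_k)\le D_k+\mathrm{TV}\big(p_a(y_{<k}),p_k(y_{<k})\big)\le2D_k.\tag{7}$$
When $a=k-1$, the distance between the marginals on $y_{<k}$ vanishes by causality, and the factor 2 can be dropped.

Fix $y_{1:h}$ and let $f=p(y_{1:h}|x)$. Let $g=(W^{-1/2}w_i)_{a<i\le k}$, and let $\mathbb E_g$ integrate over $g$ with the other noise samples fixed. Then
$$p_k(y_{1:h})-p_a(y_{1:h})=\mathbb E[\,f-\mathbb E_gf\mid w_{1:k}\,].$$
By Jensen's inequality and (4), its expected absolute value is at most $\sqrt{\pi/2}\,\mathbb E\|\nabla_gf\|_2$.

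For $j>a$, the matrix $G_j=\partial x_j/\partial g$ satisfies
$$G_jG_j^\top=\sum_{i=a+1}^{\min(j,k)}A^{j-i}W(A^{j-i})^\top.$$
Put $\beta_j=\max_{\|v\|_\infty\le1}\|G_j^\top v\|_2$. Then $\beta_j\le\sigma(h-a)$ for $j\le h$, and $\beta_j=c_{j-k}$ if $a=k-1$. Since $f$ does not depend on $x_{h+1:T}$, the chain rule gives
$$\|\nabla_gf\|_2\le\sum_{j=a+1}^h\beta_j\|\nabla_jf\|_\infty.$$
Now $f$ is an average of $p(y|x)$ over $y_{h+1:T}$, and the Lipschitz bound allows differentiation under this average. So the integral of $\mathbb E\|\nabla_jf\|_\infty$ over $y_{1:h}$ is at most $\alpha_j$. Therefore
$$\mathbb ED_k\le\sqrt{\pi/8}\sum_{j=a+1}^h\beta_j\alpha_j,$$
and both claims follow from (7) and Proposition 3. □

**Theorem 5.** Under (1), every $\lambda$-private mechanism has realizations satisfying, respectively:

(i) $\mathbb En_s\le\sqrt{\pi/8}\ \lambda\sum_{i=0}^{T-1}c_i$;

(ii) $\mathbb En_s\le\lceil T/s\rceil+\sqrt{\pi/8}\ \lambda\sum_{i=0}^{s-1}c_i$, for any integer $s\ge1$;

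(iii) $\mathbb En_s\le T/s+\sqrt{\pi/2}\ \lambda\sum_{v=1}^{L}\sigma(2^v)$, for any $s=2^L$.

For a stable system, (i) is $O(\lambda)$ uniformly in $T$. For scalar white noise of unit variance it is below $0.63\lambda$.

**Remark 6.** Inequality (2) is the only quantitative use of privacy in the proof. Suppose the loss depends on the output, as when it is proportional to the number of released samples, so that $\log p(y|\cdot)$ is $\lambda(y)$-Lipschitz for a bounded function $\lambda(\cdot)$. Then (2), and hence Theorem 5, hold with the expected loss $\mathbb E\lambda(y)$ in place of $\lambda$.

**Proof.** For (i), take $h\equiv T$, so that $a(k)=k-1$. Sum (6) over $k$, exchange the sums and apply (2).

For (ii), cut time into blocks of length $s$ and let $h(k)$ be the end of the block containing $k$. Bound the probability of a packet by 1 at the first period of each block. At the other periods $a(k)=k-1$, and we argue as in (i), now with $j-k<s$.

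For (iii), let $2^{v(k)}$ be the largest power of two dividing both $k$ and $s$, and put
$$h(k)=\min\{T,\ k+2^{v(k)}-1\}.$$
Dyadic intervals are nested or disjoint, so (3) holds. Bound the probability by 1 at the multiples of $s$. If $v(k)=v<L$, then $a(k)=k-2^v$, and the indices in (5) lie in the open interval $(k-2^v,k+2^v)$. For fixed $v$ these intervals are disjoint. By (5) and (2), all the periods with $v(k)=v$ together contribute at most $\sqrt{\pi/2}\,\lambda\,\sigma(2^{v+1})$. □

### 3.3 Coding the Packets

A plan can be a long sequence of real numbers. For stable systems it nevertheless has a short description, obtained by the usual rejection sampling device of channel simulation (Li, 2024).

**Proposition 7.** If $r<1$ and $\lambda\ge1$, the packets in Theorem 5(i) can be coded with $O(\lambda(\lambda^2+\log T))$ bits in total, on average.

**Proof.** Here $R_k=p_k$. Let $Z_k=\mathbb E[e^{\lambda\|x\|}|x_{1:k}]$ and let $t_k=\mathbb P(\gamma_k=\top|x,Y_{<k})$. We have $p_k(y)\le Z_k$, and $p_k(y_{<k})\ge1/Z_k$ by Jensen's inequality. The law sampled in step 2 therefore has density at most $Z_k^2/t_k$ with respect to $Q(\cdot|Y_{<k})$.

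Both ends use the seed to generate fresh independent candidates from $Q(\cdot|Y_{<k})$. The sensor selects one by rejection sampling and sends its index, which is geometric with mean $Z_k^2/t_k$. An index $i$ has a prefix-free code of length at most $1+2\log_2i$. The expected total length is thus at most
$$\sum_k\mathbb E\big[t_k\big(1+2\log_2(Z_k^2/t_k)\big)\big].$$
Let $H=\mathbb Ee^{2\lambda\|x\|}\ge\mathbb EZ_k^2$. Applying $\log z\le z$ at $z=Z_k^2/(t_kTH)$ gives
$$\sum_k\mathbb E[t_k\log(Z_k^2/t_k)]\le\log(TH)\,\mathbb En_s+1.$$
Finally, $H\le\sum_k\sum_{v\in\{\pm1\}^n}\mathbb Ee^{2\lambda v^\top x_k}\le2^nTe^{2\lambda^2\sigma(T)^2}$. Here $\sigma(T)$ is bounded and $\mathbb En_s=O(\lambda)$. □

## 4. OPTIMALITY OF THE SAMPLER

All our lower bounds use one observation. Given a realization and a period $a$, let the *default output* $\tilde y$ be what the publisher would produce if no packet were sent after $a$. It is a function of $x_{1:a}$, the seed and the sensor's randomness. Moreover, $y_{1:k}=\tilde y_{1:k}$ unless a packet is sent in $(a,k]$.

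### 4.1 The Worst-Case Number of Packets

Periodic sampling with Laplace noise turns out to be the hardest mechanism to realize, up to constants.

**Proposition 8.** Let $1\le s\le T$ and $u=\lambda s\,\sigma(s)/T$. Then $N^*(\lambda,T)\ge\lfloor T/s\rfloor\,(1-2/\sqrt u)$.

**Proof.** Let $K=\lfloor T/s\rfloor$, and let $v$ attain the maximum defining $\sigma(s)$. At the periods $k=s,2s,\dots,Ks$, publish $y_k=v^\top x_k+\xi_k$ with independent $\xi_k\sim\mathrm{Lap}(\lambda/K)$. Publish zero at other periods. This mechanism is $\lambda$-private.

Fix one such $k$, and take the default output for $a=k-s$. Given $x_{1:a}$ and the randomness of the realization, $\tilde y_k$ is fixed and $v^\top x_k$ is Gaussian with variance $\sigma(s)^2$. For $\Delta=\sigma(s)/\sqrt u$ we get
$$\mathbb P(|\tilde y_k-v^\top x_k|\le\Delta)\le\frac{\Delta}{\sigma(s)}=\frac1{\sqrt u},$$
$$\mathbb P(|y_k-v^\top x_k|>\Delta)=e^{-\lambda\Delta/K}\le\frac K{\lambda\Delta}\le\frac1{\sqrt u}.$$
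Outside these two events $y_k\ne\tilde y_k$, so a packet was sent in $(k-s,k]$. These $K$ windows are disjoint. □

**Theorem 9.** Assume (1) and $1\le\lambda\le T$.

(i) If $r<1$, then $N^*(\lambda,T)\asymp\lambda$.

(ii) If $r=1$, and $m$ is the size of the largest Jordan block of $A$ with an eigenvalue of modulus one, then
$$N^*(\lambda,T)\asymp\lambda^{\frac2{2m+1}}\,T^{\frac{2m-1}{2m+1}}.$$

(iii) If $r>1$, then as $T/\lambda\to\infty$,
$$N^*(\lambda,T)=(1+o(1))\,\frac{T\log r}{\log(T/\lambda)}.$$

A random walk thus needs order $(\lambda^2T)^{1/3}$ packets. The double integrator simulated by Le Ny and Hirche (2019), with Gaussian noise, needs order $(\lambda^2T^3)^{1/5}$.

**Proof.** Since $W\succ0$, we have $c_i\asymp\|A^i\|$ and $\sigma(s)^2\asymp\sum_{i<s}\|A^i\|^2$. By the Jordan form:

- if $r<1$, then $\sum_ic_i<\infty$ and $\sigma(s)\asymp1$;
- if $r=1$, then $\sigma(s)\asymp s^{m-1/2}$;
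- if $r>1$, then $\sigma(s)$ and $\sum_{i<s}c_i$ are both $r^{s(1+o(1))}$ as $s\to\infty$.

The upper bound in (i) is Theorem 5(i). In case (ii), Theorem 5(iii) gives $T/s+O(\lambda s^{m-1/2})$. Take for $s$ the largest power of two not exceeding $(T/\lambda)^{2/(2m+1)}$.

For the lower bounds in (i) and (ii), first note that $N^*$ is at least a positive constant. Indeed, consider the mechanism that publishes the first coordinate of $x_1$ with $\mathrm{Lap}(1)$ noise. Its output has the sign of that coordinate with a fixed probability above $1/2$, while the default output for $a=0$ does so with probability at most $1/2$. Next, let $s$ be the smallest integer with $s\sigma(s)\ge16T/\lambda$. Proposition 8 gives $N^*\ge\lfloor T/s\rfloor/2$, which is trivial if $s>T$. Together these show that $N^*$ is at least a constant times $T/s$. Finally, $s=O(T/\lambda)$ in case (i) and $s=O((T/\lambda)^{2/(2m+1)})$ in case (ii).

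For (iii), fix $0<\eta<1$ and let $s_0=\log(T/\lambda)/\log r$. Since $\lambda\ge1$, we have $T/s_0\to\infty$. With $s=\lfloor(1-\eta)s_0\rfloor$, Theorem 5(ii) gives
$$N^*\le T/s+1+T(T/\lambda)^{-\eta+o(1)}=(1+o(1))\,T/s.$$
With $s=\lceil(1+\eta)s_0\rceil$, we have $u\to\infty$ in Proposition 8, so $N^*\ge(1-o(1))\,T/s$. Let $\eta\to0$. □

The dyadic sampler is also nearly optimal for each mechanism separately.

**Proposition 10.** For any $\lambda$-private mechanism, the schedule of Theorem 5(iii) with $s>T$ sends on average at most $4(1+\log_2T)$ times as many packets as any other realization.

**Proof.** Fix $k$, with $a=a(k)$ and $h=h(k)$. Let $\theta(x)$ be the probability that the other realization transmits in $(a,h]$ on input $x$. The law of its default output $\tilde y_{1:h}$ depends only on $x_{1:a}$, and is within total variation $\theta(x)$ of the law of $y_{1:h}$. By convexity, both $p_a(y_{1:h})$ and $p_k(y_{1:h})$ are within $\mathbb E\theta$ of it on average. Thus $\mathbb ED_k\le2\mathbb E\theta$, and our sampler has $\mathbb P(\gamma_k=\top)\le4\mathbb E\theta$ by (7). The intervals $(a(k),h(k)]$ are disjoint for a given value of $v(k)$, and there are at most $1+\log_2T$ such values. □

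### 4.2 Weaker Privacy Guarantees

The horizon-free bound does not extend to approximate differential privacy, or to pure differential privacy at a single $\rho$.

**Proposition 11.** Let $n=1$, $A=0$ and $W=1$.

(i) Let $y_k=x_k+\xi_k$ with independent $\xi_k\sim\mathcal N(0,T/\mu^2)$. Every realization has $\mathbb En_s\ge\frac T\pi\arctan(\mu/\sqrt T)$, which is asymptotic to $\mu\sqrt T/\pi$ for fixed $\mu$.

(ii) For $0<\epsilon\le1$, there is a mechanism satisfying $P(S|x)\le e^\epsilon P(S|x')$ for all $S,x,x'$, and for which every realization has $\mathbb En_s\ge\epsilon\sqrt T/64$.

The mechanism in (i) has $(\epsilon,\delta)$ guarantees that depend only on $\mu\rho$. The mutual information between its input and output is at most $\mu^2/2$.

**Proof.** The default output for $a=k-1$ is independent of $x_k$. Hence
$$\mathbb P(\gamma_k=\top)\ge\mathbb P(\operatorname{sgn}y_k=\operatorname{sgn}x_k)-\tfrac12.\tag{8}$$
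In (i), the right side equals $\pi^{-1}\arctan(\mu/\sqrt T)$.

For (ii), let $\beta=\epsilon/(16\sqrt T)$ and $L_0=1$. If $|L_{k-1}-1|<\epsilon/8$, call period $k$ active, draw $y_k\in\{\pm1\}$ with mean $\beta\operatorname{sgn}x_k$, and set $L_k=L_{k-1}(1+\beta y_k\operatorname{sgn}x_k)$. Otherwise draw a fair sign and set $L_k=L_{k-1}$. Then $P(y|x)=2^{-T}L_T$ and $|L_T-1|\le\epsilon/4$, which gives the privacy claim.

If the $y_k$ were fair signs, $L$ would be a martingale with $\mathbb E(L_T-1)^2\le T\beta^2(9/8)^2$. By Chebyshev's inequality, some period would then be inactive with probability at most $81/256$. Under the mechanism, this probability is at most $\frac54\cdot\frac{81}{256}<\frac12$. So the right side of (8) is at least $\beta/4$ at every period. □

## 5. PUBLISHING THE EVENT TIMES

The sampler of Le Ny and Hirche (2019) can publish its decisions $\gamma$ as well as its samples, whereas that of Section 3 protects only $y$. We first show that the whole link can be protected, at a constant cost per packet, for mechanisms whose privacy follows from step-by-step composition. We split each step into a data-independent part and a remainder, in the spirit of the blanket decomposition of Balle et al. (2019).

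**Proposition 12.** Suppose that $\log p(y_k|y_{<k},\cdot)$ is $\lambda_k$-Lipschitz for every $y_{1:k}$, with $\lambda_k>0$ and $\sum_k\lambda_k=\lambda$. Let $z_k=\max_{j\le k}\|x_j\|_1$, or $z_k=\|x_k\|_1$ if step $k$ uses no other sample. There is a realization in which each packet is a single output $y_k$, and
$$\mathbb En_s\le\sum_k\lambda_k(1+\mathbb Ez_k).$$
For every seed, the log-likelihood of the times and contents of its packets is $(\lambda+2n_s)$-Lipschitz in $x$.

**Proof.** Write $\ell_k=p(y_k|y_{<k},x)$ and $q_k=e^{-\lambda_k(1+z_k)}$. Since $\ell_k\ge e^{-\lambda_kz_k}$, the function $F_k=\log(\ell_k/q_k)$ is at least $\lambda_k$. It is also $2\lambda_k$-Lipschitz.

With probability $q_k$ the sensor stays idle, and both ends draw $y_k$ from $Q(\cdot|y_{<k})$ using the seed. Otherwise the sensor privately draws $y_k$ with density proportional to $\ell_k-q_k$ and sends it. The output has density $\ell_k$, and a packet is sent with probability $1-q_k\le\lambda_k(1+z_k)$.

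An idle period contributes $\log q_k$ to the log-likelihood, which is $\lambda_k$-Lipschitz. A packet contributes $\log\ell_k+\log(1-e^{-F_k})$. The derivative of $\log(1-e^{-F})$ is at most $1/\lambda_k$ for $F\ge\lambda_k$, so this contribution is $(\lambda_k+2)$-Lipschitz. □

For example, consider adding $\mathrm{Lap}(\lambda/T)$ noise to every coordinate of a stable signal, the first stage of scheme (ii) in Le Ny and Hirche (2019). This is a post-processing of a sampler that releases $O(\lambda)$ noisy samples on average, with a privacy loss of $\rho(\lambda+2n_s)$.

No such result holds for general mechanisms, even if the seed and the contents of the packets stay hidden.

**Theorem 13.** Let $\Lambda\ge1$, $T\ge2$ and $d=\lceil\log_2T\rceil$. There is a $2$-private mechanism with the following property. Every realization in which $x\mapsto\gamma$ is $\Lambda$-private satisfies, for every input $x$,
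$$\mathbb E[n_s|x]\ge\frac{T-d}{8e\Lambda}.$$

For a stable system, Theorem 5 realizes this same mechanism with $O(1)$ packets on average.

**Proof.** Let $u_k$ be the first coordinate of $x_k$, let $\eta=1/(2\Lambda)$, and let $\phi(t)=\operatorname{dist}(t,4\eta\mathbb Z)-\eta$. The function $\phi$ is 1-Lipschitz with values in $[-\eta,\eta]$, and it takes both extreme values within distance $2\eta$ of any point. Choose distinct vectors $\theta^k\in\{\pm1\}^d$ for $d<k\le T$, and put
$$b_k(x)=\Big(\min\{\theta^k_1\phi(u_1),\dots,\theta^k_d\phi(u_d),\ \phi(u_k)\}\Big)_+.$$
Put $b_k=0$ for $k\le d$. The mechanism outputs independent signs $y_k$ with means $b_k(x)$.

At most one $b_k(x)$ is nonzero, so
$$P(y|x)=2^{-T}\Big(1+\sum_ky_kb_k(x)\Big).$$
Each $b_k$ is 1-Lipschitz. If $b_k(x)>0$ and $b_j(x')>0$ with $j\ne k$, pick $i$ with $\theta_i^k\ne\theta_i^j$. Then
$$b_k(x)+b_j(x')\le\theta_i^k\big(\phi(u_i)-\phi(u_i')\big)\le\|x-x'\|.$$
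Thus $\sum_ky_kb_k$ is 1-Lipschitz. Its absolute value is at most $1/2$, so the mechanism is 2-private.

Fix $x$ and $k>d$. Move each of $u_1,\dots,u_d$ by at most $2\eta$ so that $\theta_i^k\phi(u_i)=\eta$. Then move $u_k$ by at most $2\eta$ so that $\phi(u_k)=\pm\eta$. This gives two inputs $x^\pm$ that agree before period $k$, with $\|x^\pm-x\|\le2\eta$, $b_k(x^+)=\eta$ and $b_k(x^-)=0$.

The probabilities of $y_k=1$ under $x^+$ and $x^-$ differ by $\eta/2$. The default output for $a=k-1$ has the same law under both. Hence
$$\frac\eta2\le\mathbb P(\gamma_k=\top|x^+)+\mathbb P(\gamma_k=\top|x^-)\le2e^{2\eta\Lambda}\,\mathbb P(\gamma_k=\top|x).$$
This gives $\mathbb P(\gamma_k=\top|x)\ge1/(8e\Lambda)$, and summing over $k>d$ completes the proof. □

This example relies on exact reproduction of the output law. We do not know how many packets are needed when the event times must be private but a small error in that law is allowed.

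## REFERENCES

Asi, H., Koren, T., Liu, D., and Talwar, K. (2024). Private online learning via lazy algorithms. arXiv:2406.03620.

Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. *Israel Journal of Mathematics*, 211.

Balle, B., Bell, J., Gascón, A., and Nissim, K. (2019). The privacy blanket of the shuffle model. In *Advances in Cryptology (CRYPTO)*.

Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. In *ACM Symposium on Theory of Computing*.

Chatzikokolakis, K., Andrés, M.E., Bordenabe, N.E., and Palamidessi, C. (2013). Broadening the scope of differential privacy using metrics. In *Privacy Enhancing Technologies Symposium*.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 265–284.

Feldman, V. and Talwar, K. (2021). Lossless compression of efficient private local randomizers. arXiv:2102.12099.

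Heemels, W.P.M.H., Johansson, K.H., and Tabuada, P. (2012). An introduction to event-triggered and self-triggered control. In *IEEE Conference on Decision and Control*.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 291–307.

Le Ny, J. and Hirche, S. (2019). Differentially private event-triggered sampling. *IFAC-PapersOnLine*, 52(20), 303–308.

Le Ny, J. and Pappas, G.J. (2014). Differentially private filtering. *IEEE Transactions on Automatic Control*, 59(2), 341–354.

Leviathan, Y., Kalman, M., and Matias, Y. (2023). Fast inference from transformers via speculative decoding. In *International Conference on Machine Learning*.

Li, C.T. (2024). Channel simulation: Theory and applications to lossy compression and differential privacy. *Foundations and Trends in Communications and Information Theory*, 21(6), 847–1106.

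Liu, Y., Chen, W.N., Özgür, A., and Li, C.T. (2024). Universal exact compression of differentially private mechanisms. arXiv:2405.20782.

Lyu, M., Su, D., and Li, N. (2017). Understanding the sparse vector technique for differential privacy. *Proceedings of the VLDB Endowment*, 10(6).

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Quevedo, D.E. and Nešić, D. (2011). Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts. *IEEE Transactions on Automatic Control*, 56(2), 370–375.
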